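# The Critical Weight Decay of Practical Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon with finitely many Newton–Schulz (NS) steps and decoupled weight decay is known to converge at rate $\mathcal O(T^{-1/4})$ on smooth nonconvex losses. That guarantee requires a very small *decay budget* $\theta=\eta\lambda T$, where $\eta$ is the stepsize, $\lambda$ the decay coefficient and $T$ the horizon. At width 768, it allows the weights to be shrunk by about 1% over the whole run. We ask how large the budget can be and find a sharp phase transition at an explicit value $\theta^*$, determined by the NS polynomial and the width. With a small normalization floor, the worst-case average gradient norm is $\Theta(T^{-1/4})$ below $\theta^*$, $\Theta(T^{-1/8})$ at $\theta^*$, and $\Theta(T^{1/4})$ above it. Our upper and lower bounds match throughout the transition. Exact orthogonalization has no such threshold, whereas five practical NS steps give $0.07<\theta^*<0.87$ at every width. We also prove that a floor proportional to $\lambda$ restores the $\mathcal O(T^{-1/4})$ rate for every budget, and that no floor of smaller order does so.

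## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along an approximate orthogonalization of its momentum. Implementations compute this direction with five NS steps and combine it with decoupled weight decay (WD). Wang et al. (2026) analyze both components together on stochastic nonconvex problems. They interpret WD as a dynamic regularizer and prove an $\mathcal O(T^{-1/4})$ bound on the gradient of the original loss.

Over a run, WD multiplies the initial weights by $(1-\eta\lambda)^T\approx e^{-\theta}$, where $\theta=\eta\lambda T$. The parameters of Wang et al. satisfy $\theta\le C_2/(2C_3)$, with constants recalled in Section 2. This bound is about $0.01$ at width 768. Their tuned ResNet runs, evaluated at the peak stepsize, have budgets between 10 and 16.

One might expect this restriction to come from the proof. At the stepsize $\eta\asymp T^{-3/4}$, any fixed budget gives $\lambda\asymp T^{-1/4}\to0$, so the implicit constraint $\|W\|_{\rm op}\lesssim1/\lambda$ recedes to infinity. With exact orthogonalization, every fixed budget is indeed harmless. This leads to two questions.

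*Q1) What is the largest decay budget under which practical Muon converges, and what happens at and beyond it?*

*Q2) Can larger budgets be made safe without changing the NS polynomial?*

**Table 1.** Guarantees for Muon with WD. Rates refer to the average expected gradient norm.

| Reference | Direction | Loss | WD | Guarantee |
|---|---|---|---|---|
| Pethick et al. (2025) | Exact | Nonconvex | Constant $\lambda$ | KKT measure |
| Qian & Richtárik (2026) | Inexact | Star-convex | Tied to a minimizer's norm | Objective gap |
| Wang et al. (2026) | NS | Nonconvex | $\theta\le C_2/(2C_3)$ | $\mathcal O(T^{-1/4})$ |
| **Theorem 1** | NS, small floor | Nonconvex | $\theta<\theta^*$ | $\Theta(T^{-1/4})$ |
| | | | $\theta=\theta^*$ | $\Theta(T^{-1/8})$ |
| | | | $\theta>\theta^*$ | $\Theta(T^{1/4})$ |
| **Theorem 2** | NS, floor $C\lambda$ | Nonconvex | Any fixed $\theta>0$ | $\mathcal O(T^{-1/4})$ |

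**Contributions.**

- We identify the critical budget $\theta^*$ and determine the worst-case rate up to constants, uniformly across the transition. Above $\theta^*$, Muon with exact gradients can raise a smooth loss from $\mathcal O(1)$ to $\Omega(\sqrt T)$. This answers Q1.
- We construct a fixed Lyapunov function from one branch of the inverse of the nonmonotone NS map. It shows that a normalization floor of order $\lambda$ removes the transition. This answers Q2.
- We separate practical from standard NS. With $K$ standard steps, $\theta^*$ grows linearly in $K$. With the practical coefficients, it stays below 3 for every $K$.

**Outline.** Section 2 gives the setting, and Section 3 defines the critical budget. Sections 4 and 5 state and prove the theorems. Section 6 evaluates the threshold, and Section 7 concludes. Further related work and auxiliary proofs are in the appendices.

## 2 Preliminaries

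We minimize $f:\mathbb R^{m\times n}\to\mathbb R$, where the width is $r=\min\{m,n\}\ge2$. Unmarked norms and inner products are Frobenius, and $x_+=\max\{x,0\}$.

### 2.1 Practical Muon algorithm

For an odd scalar function $g$, let $g[X]$ be the matrix obtained by applying $g$ to the singular values of $X$ and keeping its singular vectors.

**Definition 1 (NS maps).** An *NS map* is an odd polynomial $q$ such that $q(s)/s$ is positive on $[0,1]$. The main examples are the $K$-fold compositions of the practical and standard steps
$$
q_{\rm P}(s)=3.4445s-4.7750s^3+2.0315s^5,\qquad
q_{\rm S}(s)=s\sum_{j=0}^k\frac{(2j)!}{4^j(j!)^2}(1-s^2)^j,
$$
where $k\ge1$. Unless stated otherwise, $K=5$.

Following Wang et al. (2026), let $C_2$ and $C_1$ be the minimum and maximum of $q(s)/s$ on $[0,1]$. Put $q_{\max}=\max_{[0,1]}q$ and $C_3=\min\{C_1,q_{\max}\sqrt r\}$. For $\|X\|\le1$,
$$
\langle X,q[X]\rangle\ge C_2\|X\|^2,\qquad \|q[X]\|\le C_3. \tag{1}
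$$

Given a floor $\varepsilon>0$, write $N(M)=M/\max\{\|M\|,\varepsilon\}$. Starting from $W_0$ and $B_{-1}=0$, Muon receives a stochastic gradient $G_t$ at $W_t$ and sets
$$
\begin{aligned}
B_t&=\beta B_{t-1}+(1-\beta)G_t, & M_t&=\beta B_t+(1-\beta)G_t,\\
D_t&=q[N(M_t)], & W_{t+1}&=W_t-\eta H_t,\quad H_t=D_t+\lambda W_t.
\end{aligned} \tag{2}
$$
The momentum $M_t$ is a linear combination of $G_0,\dots,G_t$ with nonnegative weights. By induction,
$$
M_t-G_t=-\beta^{t+2}G_0-\sum_{j=1}^t\beta^{t-j+2}(G_j-G_{j-1}). \tag{3}
$$

### 2.2 Assumptions

Fix $\Delta,L>0$ and $\sigma\ge0$.

**Assumption 1 (Lower boundedness).** $f(W_0)-f_{\inf}\le\Delta$, where $f_{\inf}=\inf f$.

**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 3 (Stochastic gradients).** Conditionally on the past, $\xi_t=G_t-\nabla f(W_t)$ has mean zero and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

The first two assumptions imply $\|\nabla f(W)\|^2\le2L(f(W)-f_{\inf})$. We keep the stepsize and momentum scaling of Wang et al. and leave the budget free:
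$$
\eta=c_1T^{-3/4},\qquad 1-\beta=c_2T^{-1/2},\qquad \lambda=\frac{\theta}{\eta T}. \tag{4}
$$
Here $c_1,c_2>0$ are arbitrary. The quantity of interest is
$$
\mathcal E_T(\theta,\varepsilon)=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|,
$$
where the supremum is over losses and oracles satisfying Assumptions 1–3.

The positive constants $c,C$, and those in $\mathcal O(\cdot)$, may change between occurrences. They may depend on $q,m,n,L,\Delta,\sigma,\|W_0\|,c_1,c_2$ and on quantities fixed in a theorem. They never depend on $T$, $\theta$, $\varepsilon$ or the particular loss.

## 3 Geometric interpretation

**Main viewpoint.** Put $Y_t=-\lambda W_t$ and $\gamma=\eta\lambda=\theta/T$. Then
$$
Y_{t+1}=(1-\gamma)Y_t+\gamma D_t,\qquad H_t=D_t-Y_t. \tag{5}
$$
Thus WD subtracts from the current direction a weighted sum of past directions. Their total weight reaches about $1-e^{-\theta}$ by the end of the run.

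With exact orthogonalization, no past direction correlates better with the current momentum than the current direction does. An NS map lacks this property, since it may answer one input better when it is given another. The decay term can then outweigh the update.

**Definition 2 (Critical budget).** Let
$$
h(G)=\max_{\|X\|\le1}\langle G,q[X]\rangle,\qquad
\rho=\min_{\|S\|=1}\frac{\langle S,q[S]\rangle}{h(S)},\qquad
\theta^*=\log\frac1{1-\rho}.
$$

By (1), $h$ is a norm with $C_2\|G\|\le h(G)\le C_3\|G\|$, and $C_2/C_3\le\rho\le1$. The critical budget is the one at which the weight $1-e^{-\theta}$ equals $\rho$.

**Proposition 1.** **(i) Reduction to singular values.** *With $s$ and $x$ ranging over nonnegative vectors in $\mathbb R^r$,*
$$
\rho=\min_{\|s\|=1}\frac{\sum_is_iq(s_i)}{\max_{\|x\|\le1}\sum_is_iq(x_i)}. \tag{6}
$$

**(ii) Finiteness.** *If $r\ge3$, then $\theta^*<\infty$ for every nonlinear NS map. If $r=2$, this holds whenever $q'(0)\ne q'(1)$, and in particular for practical and standard NS.*

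*Proof.* The ratio defining $\rho$ is orthogonally invariant, so we may take $S$ diagonal and nonnegative. By von Neumann's trace inequality, $h(S)$ is then attained at a nonnegative diagonal $X$. This proves (i).

Suppose $\rho=1$. Then every unit vector $s$ with positive entries is a local maximizer of $x\mapsto\sum_is_iq(x_i)$ on the unit sphere. The Lagrange condition gives $q'(s_1)=\dots=q'(s_r)$. If $r\ge3$, small $s_1$ and $s_2$ can be chosen independently, so $q$ is linear. If $r=2$, letting $s\to(1,0)$ gives $q'(1)=q'(0)>0$. However, $q'(1)=0$ for standard NS and $q'(1)<0$ for practical NS (Wang et al., 2026, Appendices B and E). ∎

## 4 Main results

Define
$$
\Psi_T(\theta)=\frac{T^{-1/4}}{(\theta^*-\theta)_++T^{-1/8}}+T^{1/4}(\theta-\theta^*)_+^3.
$$

**Theorem 1 (Phase transition).** *Let $q$ be an NS map with $\theta^*<\infty$, and fix $\bar\theta>\theta^*$ and $c_3>0$. There are $c_0,c,C,T_0>0$ such that, for all $T\ge T_0$ and $\theta\in[0,\bar\theta]$:*

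*(i) If $0<\varepsilon\le c_3T^{-1/4}$, then $\mathcal E_T(\theta,\varepsilon)\le C\,\Psi_T(\theta)$.*

*(ii) If $0<\varepsilon\le c_0T^{-1/4}$, then $\mathcal E_T(\theta,\varepsilon)\ge c\,\Psi_T(\theta)$.*

*The instances in (ii) use exact gradients. For each fixed $\theta>\theta^*$, they also satisfy $f(W_T)-f(W_0)=\Omega(\sqrt T)$.*

**Discussion: small floor.**

- ***Three rates.*** For fixed $\theta$ below, at or above $\theta^*$, the rate is $T^{-1/4}$, $T^{-1/8}$ or $T^{1/4}$, respectively. If $\theta$ varies with $T$, the worst case tends to zero exactly when $(\theta-\theta^*)_+=o(T^{-1/12})$.
- ***Comparison with the known guarantee.*** Part (i) extends the rate of Wang et al. (2026) to every $\theta<\theta^*$. At width 768 this is more than 55 times their budget (Table 2). Part (ii) shows that their theorem, which allows arbitrarily small floors, cannot be extended further.
- ***The role of NS.*** For exact orthogonalization, Lemma 1 below holds with $h$ the nuclear norm, $\rho=C_2=1$ and $C_3=\sqrt r$. Step 1 of Section 5.2 then gives $\mathcal O(T^{-1/4})$ for every fixed $\theta$.
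- ***Scope.*** The lower bound is a worst-case statement. Its loss depends on $T,\theta,\varepsilon$, and we do not optimize the constants. Its proof uses only $1-\beta\ge c_2T^{-1/2}$, so it also covers a fixed momentum such as $\beta=0.95$.

The next theorem removes the transition by enlarging the floor.

**Theorem 2 (Floor proportional to WD).** *For every NS map there are $c,C,T_0>0$ such that, whenever $T\ge T_0$, $0<\lambda\le c$ and $C\lambda\le\varepsilon\le1$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|\le\varepsilon+CT^{-1/4}
$$
*under Assumptions 1–3, with $\eta$ and $\beta$ as in (4).*

**Discussion: large floor.** Taking $\varepsilon=C\lambda$ gives $\mathcal O((1+\theta)T^{-1/4})$. Every fixed budget therefore keeps the usual rate, and every budget $\theta=o(T^{1/4})$ still gives convergence. For fixed $\theta\ge\theta^*$, Theorem 1(ii) shows that no floor $\varepsilon=o(\lambda)$ achieves the usual rate. For comparison, the common values $\varepsilon=10^{-7}$ and $\lambda=0.1$ have $\varepsilon/\lambda=10^{-6}$.

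## 5 Convergence analysis

Write $\omega=T^{-1/8}$, so that $\eta T=c_1\omega^{-2}$. In both theorems we may assume $\gamma\le1/2$ and $\|Y_0\|\le C_3$. Then (1) and (5) give
$$
\|Y_t\|\le C_3,\qquad\|H_t\|\le2C_3 \tag{7}
$$
for any input sequence $(G_t)$. In Theorem 1 we also have $\|Y_0\|=\mathcal O(\omega^2)$.

### 5.1 Key insight

We measure both the update and the decay term in the norm $h$. The lower bound will show that this comparison loses nothing in the threshold.

**Lemma 1 (Alignment with WD).** *Let $k_t=\rho-1+(1-\gamma)^t-\|Y_0\|/C_2$. For every matrix $G$,*
$$
\langle G,H_t\rangle\ge k_th(G)-2C_3\|M_t-G\|-C_3\varepsilon.
$$

*Proof.* If $\|M_t\|\ge\varepsilon$, then $\langle M_t,D_t\rangle\ge\rho h(M_t)$ by definition. Otherwise $\langle M_t,D_t\rangle\ge0\ge\rho h(M_t)-C_3\varepsilon$. Replacing $M_t$ by $G$ in the inner product and in $h$ costs at most $2C_3\|M_t-G\|$. Finally, $\langle G,D_j\rangle\le h(G)$ for every $j$, so unrolling (5) gives
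$$
\langle G,Y_t\rangle\le\big(1-(1-\gamma)^t+\|Y_0\|/C_2\big)h(G).\qquad∎
$$

We need two more lemmas, proved in Appendix B. The expectation bound in the first is standard (Cutkosky & Mehta, 2020; Wang et al., 2026). Its tail bound is used for Theorem 2.

**Lemma 2 (Momentum tracking).** *Let $e_t=M_t-\nabla f(W_t)$ and $\Gamma=\eta\sum_{t<T}\|e_t\|$. Then $\mathbb E\Gamma\le C$ and $\mathbb P(\Gamma>C)\le CT^{-1/2}$.*

The second is a convenient form of known interpolation results (Azagra et al., 2018; Drori & Shamir, 2020).

**Lemma 3 (Nonnegative interpolation).** *Suppose finitely many triples $(W_i,G_i,f_i)$ satisfy, for all $i,j$,*
$$
\|G_j-G_i\|\le\tfrac L4\|W_j-W_i\|,\qquad
|f_j-f_i-\langle G_i,W_j-W_i\rangle|\le\tfrac L{16}\|W_j-W_i\|^2, \tag{8}
$$
$$
f_i\ge\|G_i\|^2/(2L). \tag{9}
$$
*Then there is an $L$-smooth $f\ge0$ with $f(W_i)=f_i$ and $\nabla f(W_i)=G_i$ for all $i$.*

### 5.2 Proof of Theorem 1(i)

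Let $F_t=\mathbb Ef(W_t)-f_{\inf}$ and $g_t=\mathbb Eh(\nabla f(W_t))$. It suffices to bound the average of $g_t$. Smoothness gives
$$
f(W_{t+1})\le f(W_t)-\eta\langle\nabla f(W_t),H_t\rangle+2LC_3^2\eta^2.
$$
Apply Lemmas 1 and 2, and use $\eta T\varepsilon+\eta^2T\le C$. For $0\le i\le j\le T$ we obtain
$$
F_j+\eta\sum_{t=i}^{j-1}k_tg_t\le F_i+C,\qquad
k_t=e^{-\gamma t}-e^{-\theta^*}+\mathcal O(\omega^2). \tag{10}
$$

**Step 1. Budgets $\theta\le\theta^*-\omega$.** For large $T$, every $t<T$ has $k_t\ge c(\theta^*-\theta)$. Taking $(i,j)=(0,T)$ gives
$$
\frac1T\sum_{t<T}g_t\le\frac{C\omega^2}{\theta^*-\theta}\le C\Psi_T(\theta).
$$

**Step 2. Budgets $\theta>\theta^*-\omega$.** Put $\delta=\omega+(\theta-\theta^*)_+$ and $t_0=\lfloor(\theta^*-\omega)/\gamma\rfloor$. For $t<t_0$ we have $k_t\ge c\omega$. Hence (10) gives $F_{t_0}\le C$ and $T^{-1}\sum_{t<t_0}g_t\le C\omega$.

At most $C\delta T$ steps remain. On these steps, $k_t\ge-C\delta$ and $g_t\le C\sqrt{\bar F}$, where $\bar F=\max_{t_0\le t\le T}F_t$. Applying (10) with $i=t_0$ gives
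$$
\bar F\le C+C\delta^2\omega^{-2}\sqrt{\bar F}.
$$
Since $\delta\ge\omega$, it follows that $\sqrt{\bar F}\le C\delta^2\omega^{-2}$. Therefore
$$
\frac1T\sum_{t<T}g_t\le C\omega+C\delta^3\omega^{-2}\le C\Psi_T(\theta).\qquad∎
$$

### 5.3 Proof of Theorem 1(ii)

We prescribe $G_0,\dots,G_T$, generate the iterates by (2), and set
$$
f_0=\Delta,\qquad f_{t+1}=f_t+\langle G_t,W_{t+1}-W_t\rangle.
$$
If (8) and (9) hold, Lemma 3 supplies a loss satisfying Assumptions 1 and 2. By induction, Muon on that loss with exact gradients follows the prescribed trajectory.

By Proposition 1, there are nonnegative diagonal matrices $S,X$ with $\|S\|=1$ and $\|X\|\le1$ such that $U=q[X]$ and $V=q[S]$ satisfy
$$
\langle S,U\rangle=h(S),\qquad\langle S,V\rangle=\rho h(S).
$$
Since $h(S)>0$, we may permute the diagonals so that $S_{11},X_{11}>0$.

The construction first uses a tiny gradient along $X$, which moves $Y_t$ toward $U$ while barely changing the loss. It then switches to a growing gradient along $S$, where the stored direction $U$ competes with $V$. A small rotation keeps the trajectory from returning close to itself.

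We use small constants $\kappa_0,\delta_0,\kappa,c_0\in(0,1)$, chosen in this order, and then take $T$ large. In Steps 2–5, the constants $c,C$ do not depend on $\kappa$ or $c_0$.

**Step 1. Choice of parameters.** First take the constant sequence $G_t=\mu\omega^2S$. It satisfies (8), and (7) gives $f_t\ge\Delta-2C_3c_1\mu$. So (9) holds for a small constant $\mu>0$, and $\mathcal E_T\ge\mu\omega^2$. This settles the range $\theta\le\theta^*-\delta_0$.

For the other budgets, take $\delta_0\le\theta^*/6$ and define a scale $\delta$, a switching budget $u$ and a slope $\ell$:

| Case | Range of $\theta$ | $\delta$ | $u$ | $\ell$ |
|---|---|---|---|---|
| A | $(\theta^*-\delta_0,\ \theta^*+5\omega]$ | $\max\{\omega,\theta^*-\theta\}$ | $\theta^*-3\delta$ | $\kappa\omega^4/\delta^3$ |
| B | $(\theta^*+5\omega,\ \bar\theta]$ | $\min\{\delta_0,(\theta-\theta^*)/5\}$ | $\theta^*+3\delta$ | $\kappa\delta$ |

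In both cases, $\omega\le\delta\le\delta_0$ and $\ell\le\kappa\delta$. Let
$$
\nu=\lceil T^{3/4}\rceil,\qquad t_1=\lfloor u/\gamma\rfloor,\qquad t_2=t_1+\nu,\qquad t_3=t_2+\nu.
$$
Then $t_1\ge cT$ and $\gamma t_3=u+\mathcal O(\omega^2)$. Since $\theta-u\ge2\delta$, we have $T-t_3\ge c\delta T$. In Case A, $\theta-u\le8\delta$, so also $T-t_3\le C\delta T$.

**Step 2. The trajectory.** Let $R_\phi\in\mathbb R^{m\times m}$ rotate the first coordinate axis toward the second by the angle $\phi$, fixing the other axes. Put $\varphi=\kappa_0\sqrt\delta$ and prescribe
$$
G_t=\big(\varepsilon+\ell\eta(t-t_3)_+\big)Z_t,\qquad
Z_t=\begin{cases}
X,&t\le t_1,\\
R_{\varphi(t-t_1)/\nu}X,&t_1\le t\le t_2,\\
R_\varphi\big(X+\frac{t-t_2}{\nu}(S-X)\big),&t_2\le t\le t_3,\\
R_\varphi S,&t\ge t_3.
\end{cases}
$$
We have $\|Z_t\|\le1$ and $\|Z_{t+1}-Z_t\|\le C/\nu$.

Split $G_t=\varepsilon Z_t+\ell\eta(t-t_3)_+R_\varphi S$. Apply (3) to the first term, noting that $1/(\nu(1-\beta))=\mathcal O(\omega^2)$. For the second term, use the nonnegativity of the momentum weights. This gives
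$$
M_t=\varepsilon Z_t+b_tR_\varphi S+\varepsilon\,\mathcal O(\beta^t+\omega^2),
$$
where $b_t\ge0$, and $b_t=0$ for $t\le t_3$. In particular, $N(\varepsilon Z_t+b_tR_\varphi S)=Z_t$ for every $t$.

The map $N$ is $1/\varepsilon$-Lipschitz because it projects $M/\varepsilon$ onto the unit ball. The map $q[\cdot]$ is polynomial. Hence
$$
D_t=q[Z_t]+\mathcal O(\beta^t+\omega^2). \tag{11}
$$
Insert this into (5). Since $\|Y_0\|$, $\gamma\nu$ and $\gamma/(1-\beta)$ are all $\mathcal O(\omega^2)$, we obtain
$$
Y_t=(1-e^{-\gamma t})U+\mathcal O(\omega^2)\qquad(t\le t_3), \tag{12}
$$
$$
H_t=(1-\gamma)^{t-t_3}\big(R_\varphi V-(1-e^{-u})U\big)+\mathcal O(\omega^2)\qquad(t\ge t_3). \tag{13}
$$
The prefactor in (13) lies in $[e^{-2\bar\theta},1]$.

**Step 3. Separation of the iterates.** Let $J$ have entry $1$ in position $(2,1)$ and zeros elsewhere. For diagonal $A$, we have $\langle J,R_\phi A\rangle=A_{11}\sin\phi$. Note also that $q[R_\phi A]=R_\phi q[A]$, and that $\beta^t\le\omega^2$ for $t\ge\nu$.

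For $\nu\le t\le t_2$ and small $\delta_0$, equations (11) and (12) give
$$
\langle J,H_t\rangle\ge-C\omega^2,\qquad
\langle U,H_t\rangle\ge e^{-\bar\theta}\|U\|^2-C\varphi-C\omega^2\ge c.
$$
For $t\ge t_2$, equations (11)–(13) and $\min\{S_{11},X_{11}\}>0$ give
$$
\langle J,H_t\rangle\ge c\varphi-C\omega^2,\qquad|\langle U,H_t\rangle|\le C.
$$
Moreover, $\varphi\ge\kappa_0\sqrt\omega$, so $\omega^2=o(\varphi)$. Thus, for a sufficiently small constant $\kappa_1>0$,
$$
\langle J+\kappa_1\varphi U,H_t\rangle\ge c\varphi\qquad\text{for all }t\ge\nu.
$$
Summing between $i$ and $j$ yields
$$
\|W_j-W_i\|\ge c\varphi\eta|j-i|\qquad\text{whenever }\max\{i,j\}>t_1. \tag{14}
$$
If the sum includes some of the first $\nu$ steps, then $|j-i|\ge t_1-\nu\ge cT$. Those steps contribute at most $C\eta\nu=o(\varphi\eta T)$, so (14) still holds.

**Step 4. Verification of (8).** If $i,j\le t_1$, both left-hand sides vanish. In general, for large $T$,
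$$
\|G_{t+1}-G_t\|\le\max\{C\varepsilon/\nu,\ \ell\eta\}\le\kappa\delta\eta.
$$
Together with (7) and the definition of $f_t$, this implies
$$
\|G_j-G_i\|\le\kappa\delta\eta|j-i|,\qquad
|f_j-f_i-\langle G_i,W_j-W_i\rangle|\le2C_3\kappa\delta\eta^2|j-i|^2.
$$
Since $\varphi^2=\kappa_0^2\delta$, inequality (14) gives (8) once $\kappa$ is small relative to $\kappa_0^2$.

**Step 5. Verification of (9).** For $t\le t_3$, we have $\|G_t\|\le\varepsilon$ and $f_t\ge\Delta-Cc_0$, which suffices for small $c_0$.

For $t\ge t_3$, note that $\langle R_\varphi S,U\rangle=h(S)+\mathcal O(\varphi^2)$, because $S$ and $U$ are diagonal. By (13),
$$
\frac{f_{t+1}-f_t}{\eta\|G_t\|}=-\langle R_\varphi S,H_t\rangle
=(1-\gamma)^{t-t_3}\Big[(e^{-\theta^*}-e^{-u})h(S)+\mathcal O(\kappa_0^2\delta)\Big]+\mathcal O(\omega^2). \tag{15}
$$

In Case A, the right-hand side is at least $-C\delta$. Also,
$$
\|G_t\|\le C(c_0+\kappa)\,\omega^2/\delta^2\le C(c_0+\kappa).
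$$
Summing over at most $C\delta T$ steps gives $f_t\ge\Delta-C(c_0+\kappa)$. Hence (9) holds for small $\kappa$ and $c_0$.

In Case B, the right-hand side of (15) is at least $c\delta$ when $\kappa_0$ is small. With $i=(t-t_3-1)_+$, we get
$$
f_t\ge\Delta-Cc_0+c\,\delta\ell\eta^2i^2,\qquad
\|G_t\|^2\le2(\varepsilon+\ell\eta)^2+2\kappa\,\delta\ell\eta^2i^2. \tag{16}
$$
Again (9) holds for small $\kappa$ and $c_0$.

**Step 6. The resulting rate.** The constants are now fixed. Since $T-t_3\ge c\delta T$,
$$
\frac1T\sum_{t<T}\|G_t\|\ge c\,\ell\delta^2\omega^{-2}\ge
\begin{cases}c\,\omega^2/\delta&\text{in Case A},\\ c\,\delta^3/\omega^2&\text{in Case B}.\end{cases}
$$
By the definition of $\delta$, both bounds are at least $c\Psi_T(\theta)$. In Case B, (16) also gives $f_T\ge c\delta^4\sqrt T$, which proves the last claim. ∎

### 5.4 Proof of Theorem 2

For standard NS, Wang et al. (2026, Appendix E) build a regularizer by integrating $q^{-1}$. They note that practical NS has no global inverse. We use only the branch of the inverse through the origin, and show that a large floor keeps $Y_t$ in its domain with high probability.

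**Step 1. A fixed regularizer.** Choose $x_1\in(0,1/2]$ with $q'>0$ on $[0,x_1]$, and let $y_1=C_2x_1\le q(x_1)$. On $[-y_1,y_1]$, let $\psi$ be the inverse of $q|_{[-x_1,x_1]}$. Elsewhere, put $\psi(y)=y\psi(y_1)/y_1$. Then $\psi$ is odd, increasing and Lipschitz, and $y/C_1\le\psi(y)\le y/C_2$ for $y\ge0$. Moreover,
$$
(x-\psi(y))(q(x)-y)\ge0\qquad(|x|\le1,\ |y|\le y_1). \tag{17}
$$
For $|x|\le x_1$ this is monotonicity. For $|x|>x_1$, both factors have the sign of $x$, since $|q(x)|\ge C_2|x|>y_1$.

We pass to matrices by the argument behind Klein's trace inequality. Let $\hat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, so that $g(\hat X)=\widehat{g[X]}$ for odd $g$. If $(a_i,u_i)$ and $(b_j,v_j)$ are orthonormal eigenpairs of $\hat X$ and $\hat Y$, then
$$
u_i^\top\big(g_1(\hat X)-g_2(\hat Y)\big)v_j=\big(g_1(a_i)-g_2(b_j)\big)\,u_i^\top v_j.
$$
Computing inner products in these bases shows that $\psi[\cdot]$ is Lipschitz and, by (17), that
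$$
\langle X-\psi[Y],\,q[X]-Y\rangle\ge0\qquad(\|X\|\le1,\ \|Y\|\le y_1). \tag{18}
$$

Define
$$
\Phi(W)=f(W)+\frac\varepsilon\lambda\sum_{i=1}^r\int_0^{\lambda\sigma_i(W)}\psi(y)\,dy,
$$
where $\sigma_i(W)$ are the singular values. The gradient formula for convex functions of singular values (Lewis, 1995, Theorem 3.1) gives $\nabla\Phi(W)=\nabla f(W)+\varepsilon\psi[\lambda W]$. Thus $\Phi$ is $C$-smooth, uniformly in $\varepsilon,\lambda\le1$.

**Step 2. Descent.** Suppose $\|Y_t\|\le y_1$. Write $M_t=\tau_tX_t$, where $\tau_t=\max\{\|M_t\|,\varepsilon\}$. Then
$$
\begin{aligned}
\langle\nabla\Phi(W_t),H_t\rangle
&=(\tau_t-\varepsilon)\langle X_t,H_t\rangle+\varepsilon\langle X_t-\psi[Y_t],\,q[X_t]-Y_t\rangle-\langle e_t,H_t\rangle\\
&\ge\tfrac{C_2}2(\tau_t-\varepsilon)-2C_3\|e_t\|.
\end{aligned}
$$
The middle term is nonnegative by (18). For the first term, $\tau_t>\varepsilon$ implies $\|X_t\|=1$, and then $\langle X_t,H_t\rangle\ge C_2-y_1\ge C_2/2$.

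**Step 3. Confinement and rate.** Take $\lambda\|W_0\|\le y_1$, and work on the event $\Gamma\le C$ from Lemma 2. Suppose $\|Y_t\|\le y_1$ for all $t<j$, where $j\le T$. Summing the smoothness inequality for $\Phi$ gives
$$
\frac{\varepsilon\|Y_j\|^2}{2C_1\lambda}+\frac{C_2\eta}2\sum_{t<j}(\tau_t-\varepsilon)
\le\Delta+\frac{\varepsilon\lambda\|W_0\|^2}{2C_2}+2C_3\Gamma+C\eta^2T\le C', \tag{19}
$$
with $C'$ independent of $\varepsilon$ and $\lambda$. If $\varepsilon\ge2C_1C'\lambda/y_1^2$, this implies $\|Y_j\|\le y_1$. By induction, (19) holds for $j=T$.

Since $\|\nabla f(W_t)\|\le\tau_t+\|e_t\|$, the average gradient norm on this event is at most $\varepsilon+CT^{-1/4}$. The complementary event has probability at most $CT^{-1/2}$. On it, (7) still gives
$$
\|\nabla f(W_t)\|\le\sqrt{2L\Delta}+2LC_3\eta T\le CT^{1/4}.
$$
Its contribution to the expectation is therefore $\mathcal O(T^{-1/4})$. ∎

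## 6 Critical budgets of practical and standard NS

Formula (6) can be estimated closely. The proof of the following proposition is in Appendix B.

**Proposition 2.** **(i) Width.** *For five practical NS steps, $0.07<\theta^*<0.87$ for every $r\ge2$. For $2\le r\le40000$,*
$$
\frac{1.13}{1+\sqrt{1+r/665}}\le\rho\le\frac{1.17}{1+\sqrt{1+(r-1)/693}}.
$$

**(ii) Depth.** *For $K$ practical steps, $\theta^*<3$ for all $K\ge1$ and $r\ge2$. For $K$ standard steps, with $r$ and $k$ fixed and $a=q_{\rm S}'(0)$,*
$$
\theta^*=K\log a+\mathcal O(1)\qquad(K\to\infty).
$$

**Table 2.** Decay budgets for five practical NS steps. The intervals follow from Proposition 2(i).

| Width $r$ | 64 | 768 | 4096 | 16384 |
|---|---|---|---|---|
| $C_2/(2C_3)$ (Wang et al., 2026) | 0.0362 | 0.0105 | 0.0045 | 0.0023 |
| $\theta^*$ | [0.80, 0.85] | [0.61, 0.65] | [0.36, 0.39] | [0.20, 0.22] |

Standard NS falls short of the best response only by leaving singular values below 1, and additional steps reduce this defect. Practical NS also sends some inputs to $1.2023\ldots$ while keeping the input $1$ below $1.14$. That gap persists at every depth.

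## 7 Conclusion

With a small normalization floor, practical Muon has a finite critical decay budget. Its worst-case gradient norm decays as $T^{-1/4}$ below that budget, decays as $T^{-1/8}$ at it, and grows as $T^{1/4}$ above it. The transition occurs because WD stores past NS directions, which can correlate better with the current gradient than the current direction does. A floor proportional to the WD coefficient removes it. These results concern the worst case, and we report no experiments. Whether the same mechanism affects neural network training is left open.

## Appendix A. Additional related work

**Limits on weight decay.** Apte (2026) shows that exact Muon with constant WD misses minimizers outside the spectral ball of radius $1/\lambda$. Li et al. (2025, 2026) use simple convex examples to show that AdamW and AdamW-style Shampoo need some restriction on $\lambda$. The later paper leaves the tightness of its restriction open. Theorem 1 concerns a different failure, in which the loss grows even though $\lambda\to0$ and exact Muon converges with the same parameters.

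**Inexact oracles.** Multiplicative oracle accuracy is a familiar notion for Frank–Wolfe methods (Lacoste-Julien et al., 2013). Shulgin et al. (2025) analyze Muon under an additive error bound. Qian & Richtárik (2026) instead assume an output norm of at most $1+\delta$ and an alignment factor of at least $1-\delta$. Our $\rho$ plays the role of their ratio $(1-\delta)/(1+\delta)$, measured against the convex hull of the NS outputs. Using this set makes the threshold exact.

**Lyapunov functions and stabilization.** Regularizers conjugate to the update map underlie the Lion-$\mathcal K$ analysis of Muon (Chen et al., 2025). Our $\Phi$ adapts the standard-NS regularizer of Wang et al. (2026) by using a local inverse and freezing the normalization at $\varepsilon$. Li & Tan (2026) show, without WD, that a positive stabilizer gives deterministic last-iterate convergence at a small constant stepsize. Theorem 2 identifies a separate role for the floor, with a scale set by $\lambda$.

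## Appendix B. Complete proofs

### B.1 Proof of Lemma 2

By linearity, $M_t$ is the sum of the momenta generated by $(\nabla f(W_t))$ and by $(\xi_t)$. By (3) and (7), the first differs from $\nabla f(W_t)$ by at most
$$
\beta^t\sqrt{2L\Delta}+\frac{2LC_3\eta}{1-\beta}.
$$
This contributes at most $C$ to $\Gamma$, deterministically.

The second equals $(1+\beta)\Xi_t-\beta\Xi_{t-1}$, where $\Xi_t=(1-\beta)\sum_{j\le t}\beta^{t-j}\xi_j$ and $\Xi_{-1}=0$. Hence $\Gamma\le C+3\eta\sum_{t<T}\|\Xi_t\|$.

Partition $\{0,\dots,T-1\}$ into $\mathcal O(\sqrt T)$ consecutive blocks $I_k$ of length at most $p=\lceil1/(1-\beta)\rceil$. Let $\Xi_t^{(k)}$ collect the terms of $\Xi_t$ with $j\in I_k$, and put $\zeta_k=\sum_{t<T}\|\Xi_t^{(k)}\|$. Then $\sum_t\|\Xi_t\|\le\sum_k\zeta_k$, and $\zeta_k$ is determined by the end of block $k$.

Let $\mathbb E_k$ denote expectation conditional on the history before block $k$. We have $\Xi_t^{(k)}=0$ for $t<\min I_k$. For other $t$, orthogonality of martingale differences gives
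$$
\big(\mathbb E_k\|\Xi_t^{(k)}\|^2\big)^{1/2}\le(1-\beta)\sigma\sqrt p\,\beta^{(t-\max I_k)_+}.
$$
By Minkowski's inequality,
$$
(\mathbb E_k\zeta_k^2)^{1/2}\le2(1-\beta)\sigma p^{3/2}\le CT^{1/4}.
$$
Thus $\sum_k\mathbb E_k\zeta_k\le CT^{3/4}$, which proves $\mathbb E\Gamma\le C$. The martingale sum $\sum_k(\zeta_k-\mathbb E_k\zeta_k)$ has variance at most $CT$. By Chebyshev's inequality, it exceeds $T^{3/4}$ with probability at most $CT^{-1/2}$. ∎

### B.2 Proof of Lemma 3

Define
$$
P_i^\pm(W)=f_i+\langle G_i,W-W_i\rangle\pm\tfrac L2\|W-W_i\|^2.
$$
Write $d=W_j-W_i$ and $W=(W_i+W_j)/2+z$. By (8),
$$
\begin{aligned}
P_j^+(W)-P_i^-(W)&=f_j-f_i-\langle G_i,d\rangle+\langle G_j-G_i,z-d/2\rangle+L\|z\|^2+\tfrac L4\|d\|^2\\
&\ge L\big(\tfrac14-\tfrac1{16}-\tfrac18-\tfrac1{64}\big)\|d\|^2\ge0.
\end{aligned}
$$
By (9), also $P_j^+\ge0$.

Let $g$ be the convex envelope of $v=\min_jP_j^++\frac L2\|\cdot\|^2$, and put $f=g-\frac L2\|\cdot\|^2$. Both $\frac L2\|\cdot\|^2$ and the affine functions $P_i^-+\frac L2\|\cdot\|^2$ are convex minorants of $v$. Hence $f\ge0$ and $P_i^-\le f\le P_i^+$, so $f$ has the prescribed values and gradients.

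The function $v-L\|\cdot\|^2$ is a minimum of affine functions. Therefore
$$
v(W+Z)+v(W-Z)-2v(W)\le2L\|Z\|^2.
$$
The envelope $g$ inherits this inequality, as one sees by shifting every point of a convex combination by $\pm Z$. Thus $f-\frac L2\|\cdot\|^2$ is concave, while $f+\frac L2\|\cdot\|^2$ is convex. These two properties together are equivalent to $L$-smoothness. ∎

### B.3 Proof of Proposition 2

We use the following facts from Wang et al. (2026, Appendix B).

- The step $q_{\rm P}$ increases up to $s_-=0.5545\ldots$, where its value is $q_{\max}=1.2023\ldots$. It then decreases to the value $0.6818\ldots$ at $1.0501\ldots$, and increases afterward.
- It maps both $[0,1]$ and $[0,q_{\max}]$ onto $[0,q_{\max}]$.
- The five-step map $q$ has $C_1=484.87\ldots$ and $C_2=q(1)=0.6964\ldots$, and it decreases on $[0.98,1]$.

For $p,w>0$, a discriminant calculation gives
$$
\min_{v\ge0}\frac{1+pv^2}{1+wv}=\frac2{1+\sqrt{1+w^2/p}}, \tag{20}
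$$
and the minimizer is at most $p^{-1/2}$.

**(i) Lower bound.** The first five iterates of $s_0=0.0015$ under $q_{\rm P}$ are
$$
0.005166\ldots,\quad0.017796\ldots,\quad0.061271\ldots,\quad0.209954\ldots,\quad0.679824\ldots.
$$
By the first two facts, an orbit starting in $[s_0,1]$ stays above this one for five steps. An orbit starting below $s_0$ stays below it, and its five inputs lie in $[0,0.21]$, where $q_{\rm P}(s)/s$ decreases. Hence
$$
q(s)\ge b\min\{s/s_0,1\}\quad\text{on }[0,1],\qquad b=0.6798.
$$

For a nonnegative unit vector $s$, put $P=\sum_{s_i>s_0}s_i$, $y^2=\sum_{s_i\le s_0}s_i^2$ and $z^2=P+y^2\ge1$, with $y,z\ge0$. The numerator in (6) is at least
$$
b(P+y^2/s_0)\ge b(z^2+665y^2).
$$
By Cauchy–Schwarz and (1), the denominator is at most
$$
q_{\max}P+C_3y\le q_{\max}z^2+C_3yz.
$$
Apply (20) with $v=y/z$, $p=665$ and $w=C_3/q_{\max}\le\min\{\sqrt r,404\}$. Since $2b/q_{\max}>1.13$, the bound $w\le\sqrt r$ gives the stated inequality. The bound $w\le404$ gives $\rho>0.06767$, and hence $\theta^*>0.07$.

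**Upper bound.** Taking $s=(1,0,\dots,0)$ gives $\rho\le q(1)/q_{\max}<0.58$, so $\theta^*<0.87$.

The fourth iterate of $0.005$ is $0.66\ldots>s_-$. By continuity, $q(x_*)=q_{\max}$ for some $x_*\le0.005$. If $r\le40000$, then $x=(x_*,\dots,x_*)$ is feasible in (6), and the denominator equals $q_{\max}\sum_is_i$.

Take $s$ proportional to $(1,v/\sqrt{r-1},\dots,v/\sqrt{r-1})$ with $0\le v\le693^{-1/2}$. Then $s_1>0.999$, so $q(s_1)\le q(0.999)=0.697\ldots<0.7$. Bounding the other terms by $q(s_i)\le C_1s_i$ gives
$$
\rho\le\frac{0.7}{q_{\max}}\cdot\frac{1+693v^2}{1+\sqrt{r-1}\,v}.
$$
Now apply (20) and $1.4/q_{\max}<1.17$.

**(ii) Practical NS.** The interval $[0.68,1.14]$ contains $1$. It is invariant under $q_{\rm P}$, since the endpoint values are $1.136\ldots$ and $0.763\ldots$ and the interior minimum is $0.6818\ldots$. The $K$-step map therefore has value at most $1.14$ at $1$, while its maximum on $[0,1]$ is $q_{\max}$. Taking $s=(1,0,\dots,0)$ gives $\rho\le1.14/1.2023<1-e^{-3}$.

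**Standard NS.** Let $q_j$ be the $j$-fold composition of $q_{\rm S}$. Constants in this part are independent of $K$. The map $q_{\rm S}$ is increasing on $[0,1]$, satisfies $s<q_{\rm S}(s)\le as$ on $(0,1)$, and has $q_{\rm S}(1)=1$ and $q_{\rm S}'(1)=0$. Every orbit in $(0,1]$ therefore converges superlinearly to $1$:
$$
1-q_j(s)=o(a^{-j})\qquad\text{for fixed }s\in(0,1]. \tag{21}
$$
Also, $q_{\rm S}(s)\ge as(1-Cs^2)$. For a small fixed $\mu>0$ and every $j$, this gives
$$
q_j(\mu a^{-j})\ge\mu\prod_{i<j}\big(1-C\mu^2a^{2(i-j)}\big)\ge\mu/2.
$$

For $s\in[\mu a^{-K},1]$, let $j\ge0$ be the least integer with $s\ge\mu a^{-j}$. Then $s\le Ca^{-j}$, and by (21),
$$
1-q_K(s)\le1-q_{K-j}(\mu/2)\le Ca^{j-K}.
$$
Thus $s(1-q_K(s))\le Ca^{-K}$, a bound that is immediate for $s<\mu a^{-K}$. The denominator in (6) is at most $\sum_is_i$, and $\sum_is_i\ge1$. Hence $1-\rho\le Cra^{-K}$.

Conversely, take the unit vector $s=(s_1,a^{-K}/2,0,\dots,0)$ and $x=(2^{-1/2},2^{-1/2},0,\dots,0)$. Since $q_K(s_2)\le1/2$, equation (21) gives
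$$
\rho\le\frac{s_1+s_2/2}{(s_1+s_2)\,q_K(2^{-1/2})}\le\frac{1-a^{-K}/8}{1-o(a^{-K})}.
$$
Therefore $1-\rho\asymp a^{-K}$, that is, $\theta^*=K\log a+\mathcal O(1)$. ∎
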